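# How many weights are needed to find the sparsest solutions by weighted ℓ₁-minimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Kočvara showed that every sparsest solution of a linear system is the unique solution of a weighted ℓ₁-problem, with a weight that depends on that solution. We study how far this dependence can be removed. Let $2\le k\le n$, and suppose that for some $m\times n$ matrix every $k$-sparse vector is recovered by at least one of $N$ weights fixed in advance. We prove that $m\ge ck\,(1+\log(n/k)/\log(2N))$, which extends the Linial–Novik bound from one weight to any number of weights. For $N\ge(\log n)^2$, we construct matrices that attain this bound up to a factor $\exp(C\sqrt{\log k})$. In particular, $n$ fixed weights and $k^{1+o(1)}$ equations suffice, however large $n$ is. The construction concerns exact data and has entries of widely different magnitudes. For $k\ge3$, the lower bound also limits the number of iterations of every reweighted ℓ₁-method whose weights are positive and depend continuously on the right-hand side.

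## 1. Introduction

A basic problem of compressed sensing is to find the sparsest solution of an underdetermined linear system,

$$\min\{\|z\|_0:\ Az=b\},\qquad A\in\mathbb R^{m\times n}. \tag{1.1}$$

Many methods replace (1.1) by a sequence of weighted ℓ₁-problems

$$\min\{\|Wz\|_1:\ Az=b\},\qquad W=\operatorname{diag}(w),\ w\ge0. \tag{1.2}$$

Candès, Wakin, and Boyd [3] compute each weight from the preceding iterate. Zhao and Kočvara [13] proved that every sparsest solution is the unique solution of (1.2) for some *optimal weight*, and they search for such a weight by convex optimization in dual space (see also [14]). The optimal weights that they exhibit depend on the unknown support. They leave open how much their algorithm can gain from better rules for updating its parameters and its set of admissible weights.

The power of a single weight is well understood. Suitable matrices with $O(k\log(2n/k))$ rows allow it to recover all $k$-sparse vectors [2, 6]. For $k\ge2$ this order is necessary for every matrix, by the bound of Linial and Novik [11] on neighborly centrally symmetric polytopes. Foucart, Pajor, Rauhut, and Ullrich [7] proved the same bound without assuming unique minimizers. Reweighting is known to help when a good estimate of the support is given [8], and to improve the threshold for certain random signals measured by Gaussian matrices [9]. Barvinok, Lee, and Novik [1] obtained a number of rows independent of $n$ when only most signed supports have to be recovered. These results do not say what several weights can achieve for all sparse vectors, and we know of no earlier bound of this kind that holds for every matrix.

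In this paper, we study the least number $m^*(n,k,N)$ of rows for which some matrix and some $N$ fixed weights recover all $k$-sparse vectors. An obvious use of several weights is to guess a set of $n'$ columns containing the support. This takes $N\ge(n/n')^k$ guesses, and so it subtracts at most $\log N$ from $k\log(n/k)$. We show that the best matrices instead *divide* by $\log N$. For $2\le k\le n$,

$$ck\left(1+\frac{\log(n/k)}{\log(2N)}\right)\ \le\ m^*(n,k,N)\ \le\ e^{C\sqrt{\log k}}\,k\left(1+\frac{\log(n/k)}{\log(2N)}\right), \tag{1.3}$$

where the lower bound holds for all $N\ge1$ and the upper bound for $N\ge(\log n)^2$. For $k\ge 3$, the lower bound persists when the weights are chosen adaptively, provided that they are positive and continuous in $b$. Thus (1.3) also determines, up to a factor $k^{o(1)}$, the best uniform guarantee available to the algorithm of [13] under updating rules that produce such weights.

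Section 2 contains the definitions and some known facts. The lower bound is proved in section 3, and the construction is given in section 4. Reweighted methods are treated in section 5.

*Notation.* We write $[n]=\{1,\dots,n\}$. The columns of $A$ are $a_1,\dots,a_n$, the unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Absolute values and inequalities of vectors are taken entrywise. A vector is $k$-sparse if it has at most $k$ nonzero entries. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## 2. Complete lists of weights

We say that $w$ *accepts* $x$ if $x$ solves (1.2) with $b=Ax$, and that $w$ *recovers* $x$ if $x$ is the only solution. We begin with the optimality conditions. Part (i) below is linear programming duality, and part (ii) is Theorem 2.2 in [13].

**Lemma 2.1.** *Let $w>0$ and $S=\operatorname{supp}(x)$.*

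(i) *The weight $w$ accepts $x$ if and only if there is a vector $y$ such that*

$$a_i^Ty=w_i\operatorname{sign}(x_i)\quad(i\in S),\qquad |a_i^Ty|\le w_i\quad(i\notin S). \tag{2.1}$$

(ii) *It recovers $x$ if and only if $A_S$ has full column rank and (2.1) can be satisfied with strict inequalities.*

We call such a vector $y$ a *certificate*.

**Definition 2.2.** A list $w^1,\dots,w^N$ of positive weights is *$k$-complete* for $A$ if every $k$-sparse vector is recovered by one of them. It is *weakly $k$-complete* if every $k$-sparse vector is accepted by one of them. We denote by $m^*(n,k,N)$ the least $m$ for which some $m\times n$ matrix has a $k$-complete list of at most $N$ weights.

Allowing zero entries in the weights would not change $m^*$. Indeed, $w\ge0$ recovers $x$ exactly when
$$\sum_{i\in S}w_i\operatorname{sign}(x_i)h_i+\sum_{i\notin S}w_i|h_i|>0$$
for all unit vectors $h\in\ker A$. This condition is open in $w$ and depends on $x$ only through its signs.

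A positive weight accepts no nonzero vector of $\ker A$. Hence, if $A$ has a weakly $k$-complete list, then any $k$ of its columns are independent and $m\ge k$. In particular, a $2k$-complete list solves (1.1) whenever a $k$-sparse solution exists. One solves the $N$ problems (1.2) and keeps the sparsest answer.

**Lemma 2.3** ([2, 6]; see also [7, Theorem 1.3 and (1.8)]). *For $1\le k\le n$, there is a matrix with $n$ columns and at most $Ck\log(2n/k)$ rows for which $\mathbf 1$ recovers every $k$-sparse vector.*

**Lemma 2.4.** (i) *If $R$ is nonsingular and $w>0$, then $w$ recovers $x$ for $A$ if and only if $\mathbf 1$ recovers $x$ for $RAW^{-1}$.*

(ii) *If $\mathbf 1$ recovers $x$ for $\bar A$, then it does so for every matrix $A$ sufficiently close to $\bar A$.*

*Proof.* Part (i) follows from Lemma 2.1(ii). For part (ii), let $\bar y$ be a strict certificate for $\bar A$. If $A$ is close to $\bar A$, then $A_S$ has full column rank, and
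$$y=\bar y+A_S(A_S^TA_S)^{-1}\big(\operatorname{sign}(x_S)-A_S^T\bar y\big)$$
satisfies the equations in (2.1). Since $y\to\bar y$ as $A\to\bar A$, the strict inequalities persist. □

## 3. A lower bound for every matrix

For one weight, the proofs in [7, 11] pack barycenters of sets of normalized columns into the unit ball of a norm. Several weights give several norms, whose ratios may be arbitrarily large, and no normalization of the columns need suit all of them. We therefore prove a packing estimate that does not depend on these ratios, and we replace the barycenters by points found with a topological lemma.

We use four standard facts.

- **(F1)** In a normed space of dimension $m$, a subset of a ball of radius $R$ with pairwise distances greater than $\delta$ has at most $(1+2R/\delta)^m$ points.
- **(F2)** A family of $H$ affine functions on $\mathbb R^D$ produces at most $\sum_{i\le D}2^i\binom Hi\le(2H+1)^D$ sign vectors in $\{-,0,+\}^H$.
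- **(F3)** (Auerbach's lemma) For every norm on $\mathbb R^m$ there is a nonsingular matrix $Y$ with $\|Yz\|_\infty\le\|z\|\le m\|Yz\|_\infty$ for all $z$.
- **(F4)** (The KKM lemma [10]) Let $F_1,\dots,F_K$ be closed subsets of a simplex with $K$ vertices. If the face spanned by each set $I$ of vertices lies in $\bigcup_{g\in I}F_g$, then $\bigcap_gF_g\ne\emptyset$.

Given norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(N)}$ on $\mathbb R^m$, define a continuous pseudometric on the nonzero vectors by

$$d(z,z')=\max_{j\in[N]}\left\|\frac z{\|z\|_{(j)}}-\frac{z'}{\|z'\|_{(j)}}\right\|_{(j)}. \tag{3.1}$$

**Lemma 3.1.** *Let $0<\varepsilon\le1$. Any set $Z$ of nonzero vectors whose pairwise distances (3.1) exceed $\varepsilon$ has at most $(2N/\varepsilon)^{Cm}$ elements.*

*Proof.* Let $Y_j$ be the matrix given by (F3) for the $j$th norm, and put $q=\lceil4m^2/\varepsilon\rceil$.

*Case 1: $N\ge m$.* Consider the $H=Nm^2(2q+1)$ linear functions
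$$(Y_jz)_r-\frac pq\,(Y_jz)_{r'},\qquad j\in[N],\quad r,r'\in[m],\quad p\in\{-q,\dots,q\}.$$
Suppose that $z$ and $z'$ give the same sign vector, and fix $j$. The functions with $p=0,\pm q$ show that $Y_jz$ and $Y_jz'$ have the same signs and attain their largest absolute values in the same positions. The remaining functions then show that $Y_jz/\|Y_jz\|_\infty$ and $Y_jz'/\|Y_jz'\|_\infty$ differ by at most $1/q$ in each entry.

Thus, in the $j$th norm, $z/\|Y_jz\|_\infty$ and $z'/\|Y_jz'\|_\infty$ have length at least $1$ and are within $m/q$ of each other. Normalizing them gives $d(z,z')\le2m/q<\varepsilon$. By (F2), $|Z|\le(2H+1)^m\le(2N/\varepsilon)^{Cm}$.

*Case 2: $N<m$.* For $z\in Z$, put $\theta_j=\|z\|_{(j)}$, and let $Y(z)$ be the $mN\times m$ matrix obtained by stacking the blocks $Y_j/\theta_j$. Choose a set $I$ of $m$ rows whose submatrix $Y_I(z)$ has the largest absolute determinant, and set
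$$E(z)=Y(z)Y_I(z)^{-1},\qquad \zeta(z)=Y_I(z)z.$$
The entries of $E(z)$ lie in $[-1,1]$ by Cramer's rule, and those of $\zeta(z)$ lie in $[-1,1]$ by (F3).

For fixed $I$, each entry of $E(z)$ is a constant times a ratio $\theta_{j'}/\theta_j$. Comparing the absolute value of a nonzero entry with $p/q$, where $p\in[q]$, amounts to taking the sign of an affine function of $(\log\theta_1,\dots,\log\theta_N)$. By (F2), we can divide $Z$ into at most

$$\binom{mN}{m}(2m^2Nq+1)^N \tag{3.2}$$

classes, within each of which every entry of $E(z)$ varies by at most $1/q$. Since $\binom{mN}m\le(eN)^m$ and $m^N\le(eN)^m$, the number (3.2) is at most $(2N/\varepsilon)^{Cm}$.

Give $\mathbb R^{mN}$ the norm $\|v\|_*=\max_j\|Y_j^{-1}v_j\|_{(j)}$, where $v_j$ is the $j$th block of $v$. Then $\|v\|_*\le m\|v\|_\infty$, and
$$\|E(z)\zeta(z)\|_*=1,\qquad \|E(z)\zeta(z)-E(z')\zeta(z')\|_*=d(z,z').$$
Fix a class, and let $E_0$ be the matrix $E(z)$ of one of its members. For every $z$ in the class, $\|(E(z)-E_0)\zeta(z)\|_*\le m^2/q\le\varepsilon/4$. The points $E_0\zeta(z)$ therefore have norms at most $1+\varepsilon/4$ and pairwise distances greater than $\varepsilon/2$. They lie in one subspace of dimension $m$, so by (F1) the class has at most $(2+4/\varepsilon)^m$ members. □

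For the rest of this section, let $2\le k\le n$, and let $w^1,\dots,w^N$ be weakly $k$-complete for $A$. After deleting redundant rows, we may assume that $\operatorname{rank}A=m$. We use the norms
$$\|z\|_{(j)}=\min\{\|W^jx\|_1:\ Ax=z\}.$$
Any certificate $y$ for the weight $w^j$ satisfies

$$|y^Tz|\le\|z\|_{(j)}\qquad\text{for all }z\in\mathbb R^m. \tag{3.3}$$

Put $K=\lfloor k/2\rfloor$ and $t=\lfloor n/K\rfloor$, so that $k/3\le K\le m$ and $t\ge n/k$. Choose disjoint sets $V_1,\dots,V_K\subseteq[n]$ of size $t$. A *transversal* is an element $s=(s_1,\dots,s_K)$ of $V_1\times\dots\times V_K$.

**Lemma 3.2.** *We have $t^K\le2(2K)^K(4KN)^{Cm}$.*

*Proof.* For each transversal $s$, let $\Delta_s=\operatorname{conv}\{e_{s_1},\dots,e_{s_K}\}$, and let $X$ be the union of these simplices. Since $Ax\ne0$ on $X$, we may write $d(x,x')$ for $d(Ax,Ax')$.

If $x,x'\in X$ have disjoint supports, then some $w^j$ accepts the $k$-sparse vector $x-x'$. Its certificate satisfies $y^TAx=\|W^jx\|_1\ge\|Ax\|_{(j)}$, and likewise $y^TAx'\le-\|Ax'\|_{(j)}$. By (3.3),

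$$d(x,x')\ge2\qquad\text{whenever }\operatorname{supp}(x)\cap\operatorname{supp}(x')=\emptyset. \tag{3.4}$$

Let $\varepsilon=1/(2K)$, and let $Z\subseteq X$ be a maximal set with pairwise distances greater than $\varepsilon$. Every point of $X$ is within $\varepsilon$ of $Z$, and $M:=|Z|\le(4KN)^{Cm}$ by Lemma 3.1. Put $\mu=\log(2M)$. For $x\in X$, define a probability distribution on $Z$ and its marginals by
$$\pi_x(p)=\frac{e^{-\mu d(x,p)}}{\sum_{p'\in Z}e^{-\mu d(x,p')}},\qquad q_x(i)=\sum_{p\in Z:\ p_i>0}\pi_x(p).$$
The denominator is at least $e^{-\mu}$. By (3.4), the points whose supports miss that of $x$ have total probability at most $Me^{-\mu}=1/2$. Hence $q_x(i)\ge1/(2K)$ for some $i\in\operatorname{supp}(x)$.

It follows that, for each transversal $s$, the closed sets
$$F_g=\{x\in\Delta_s:\ q_x(s_g)\ge1/(2K)\},\qquad g\in[K],$$
satisfy the hypothesis of (F4). Let $x$ be a common point, and choose $p\in Z$ with $d(x,p)\le\varepsilon$. The triangle inequality gives $\pi_p\ge e^{-2\mu\varepsilon}\pi_x=(2M)^{-1/K}\pi_x$, so

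$$q_p(s_g)\ge\frac1{2K(2M)^{1/K}}\qquad\text{for all }g\in[K]. \tag{3.5}$$

Each point of $Z$ has at most one nonzero entry in $V_g$, and hence $\sum_{i\in V_g}q_p(i)\le1$. A given $p$ can therefore satisfy (3.5) for at most $2M(2K)^K$ transversals. Summing over $p$ yields $t^K\le2M^2(2K)^K$. □

This estimate suffices when $N$ is at least of order $K$. For shorter lists, we start with one transversal and add a few indices to defeat each weight.

**Lemma 3.3.** *If $N\le K/2$, then $t^{K/2}\le2^KN(1+4N)^m$.*

*Proof.* For a transversal $s$, the point
$$z_j(s)=\frac1K\sum_{g=1}^K\frac{a_{s_g}}{w^j_{s_g}}$$
lies in the unit ball of $\|\cdot\|_{(j)}$. By (F1), this ball can be partitioned into at most $(1+4N)^m$ cells of diameter at most $1/N$. Call $s$ *rare for $j$* if the cell containing $z_j(s)$ contains $z_j(s')$ for at most $2^Kt^{K/2}$ transversals $s'$. At most $N(1+4N)^m2^Kt^{K/2}$ transversals are rare for some $j$. If the asserted inequality fails, then some transversal $s$ is rare for no $j$.

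At most $2^Kt^{K/2}$ transversals agree with $s$ in $K/2$ or more positions. Hence, for each $j$, there is a transversal $s^j$ that differs from $s$ in more than $K/2$ positions and satisfies

$$\|z_j(s)-z_j(s^j)\|_{(j)}\le1/N. \tag{3.6}$$

Put $r=\lfloor K/(2N)\rfloor+1$, and choose a set $D_j$ of $r$ indices that occur in $s^j$ but not in $s$. Let $x$ equal $1$ on the indices of $s$, $-1$ on $\bigcup_jD_j$, and $0$ elsewhere. Since $Nr\le K/2+N\le K$, this vector is $k$-sparse. Some $w^j$ accepts it, and the corresponding certificate satisfies
$$y^Tz_j(s)=1,\qquad y^Tz_j(s^j)\le1-\frac{2r}K<1-\frac1N.$$
This contradicts (3.3) and (3.6). □

**Theorem 3.4.** *Let $2\le k\le n$. If $A\in\mathbb R^{m\times n}$ has a weakly $k$-complete list of $N$ weights, then*
$$m\ge ck\left(1+\frac{\log(n/k)}{\log(2N)}\right).$$
*In particular, $N\ge\frac12(n/k)^{ck/m}$.*

*Proof.* Apply Lemma 3.3 if $N\le K/2$, and Lemma 3.2 if $K<2N$. Since $K\le m$, taking logarithms gives $K\log t\le Cm\log(2N)$ in both cases. The result follows from $K\ge k/3$, $t\ge n/k$, and $m\ge k$. □

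## 4. Matrices with short complete lists

We now show that Theorem 3.4 is nearly sharp. The rows of our matrix are grouped into small blocks, indexed by the leaves of a forest. Each weight routes every column to one leaf, and it recovers a vector if the support is well spread among the leaves. A support that is badly spread at one node can be shifted to other nodes, which use independent hash functions. As a result, only a few nodes need information about the support, and the list is short.

Splitting a set by hashing and by interval partitions is familiar from the splitters of Naor, Schulman, and Srinivasan [12]. Selecting dominant entries by powers of a large parameter is a standard device of tropical linear algebra [5]. The polynomial used inside a block is the one that exposes a face of a cyclic polytope. Related cluster constructions appear in [1].

Let $2\le k\le n$, let $T$ be a positive integer, and set
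$$J=\lceil\sqrt{\log_2k}\,\rceil,\quad \beta=2^{J+5},\quad B=64\beta,\quad Q=2^\beta,\quad k_j=\beta^{J-j}\ \ (0\le j\le J).$$
Then $k_0\ge k$, and $B$ divides $Q$. Since $J^2+12J+8\le2^{J+4}$, we have

$$8\beta B^J\le2^{\beta/2},\qquad(2B)^J\le2^{\beta/2}. \tag{4.1}$$

The definition of $J$ also gives

$$B\le e^{C\sqrt{\log k}},\qquad(2B)^J=2^{J^2+12J}\le k\,e^{C\sqrt{\log k}}. \tag{4.2}$$

Take $T$ rooted trees, with roots at level $0$ and leaves at level $J$. Every internal node $v$ has $2B$ children, numbered $1,\dots,2B$, and carries an injective *hash function* $h_v:[n]\to[0,1)$. If the leaf $\ell$ has parent $v$, the *label* of $i$ at $\ell$ is $\lambda_\ell(i)=\lfloor Qh_v(i)\rfloor+1$. By the *$L$-grid* we mean the partition of $[0,1)$ into $L$ equal half-open intervals.

**Definition 4.1.** A *routing* consists of

- one of the $T$ trees;
- *shifts* $\sigma_0,\dots,\sigma_{J-1}\in\{0,\dots,B-1\}$;
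- for each internal node $v$ of that tree, an integer $\kappa_v\ge0$ and a nondecreasing map $f_v:[0,1)\to[B]$ that is constant on the intervals of the $2^{\kappa_v}Q$-grid. If $\kappa_v=0$, we require that $f_v(\omega)=\lfloor B\omega\rfloor+1$.

Its *cost* is $\sum_v\kappa_v$. Each index $i$ starts at the root of the chosen tree and moves from a node $v$ at level $j$ to the child numbered
$$\chi_v(i)=f_v(h_v(i))+\sigma_j.$$
The routing *resolves* $S\subseteq[n]$ if each leaf receives at most $\beta$ elements of $S$, and these have distinct labels there.

We first show that one matrix realizes all routings.

**Lemma 4.2.** *For any choice of the hash functions, there is a matrix with $n$ columns and at most $C\beta^3T(2B)^J$ rows with the following property. For every routing, some positive weight recovers all vectors whose supports are resolved by that routing.*

*Proof.* By Lemma 2.3, there is a matrix $G$ with columns $g_1,\dots,g_Q$ and at most $C\beta^2$ rows for which $\mathbf 1$ recovers all $\beta$-sparse vectors. For a leaf $\ell$ and an index $i$, put
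$$p_{\ell,i}=g_{\lambda_\ell(i)}\otimes(1,i,\dots,i^{2\beta})^T.$$
Let $\rho_v(i)\in[n]$ be the rank of $h_v(i)$ among $h_v(1),\dots,h_v(n)$ in increasing order, and let $D=10Bn$. Suppose that the path to $\ell$ passes through $v_0,\dots,v_{J-1}$ and takes the child numbered $r_j$ at $v_j$. Define
$$E(\ell,i)=\sum_{j=0}^{J-1}D^{J-1-j}\,r_j\,\rho_{v_j}(i).$$
For $\xi>1$, let $A(\xi)$ have one block of rows for each leaf $\ell$, with $i$th column $\xi^{E(\ell,i)}p_{\ell,i}$. We show that $A(\xi)$ has the required property when $\xi$ is large.

Fix a routing, and let $\ell(i)$ be the leaf reached by $i$. For an internal node $v$ of its tree and $r\in[2B]$, put
$$\theta_{v,r}=\tfrac12+|\{i\in[n]:\chi_v(i)<r\}|,\qquad \varphi_v(r,i)=\sum_{r'=1}^r\big(\rho_v(i)-\theta_{v,r'}\big).$$
Since $\chi_v(i)$ is nondecreasing in $\rho_v(i)$, the difference $\rho_v(i)-\theta_{v,r}$ is at least $1/2$ for $r\le\chi_v(i)$ and at most $-1/2$ for $r>\chi_v(i)$. Thus $\varphi_v(\cdot,i)$ is largest at $\chi_v(i)$, with a margin of at least $1/2$. Also $|\varphi_v|\le2Bn$.

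For each leaf $\ell$ of the chosen tree, we have

$$\sum_{j=0}^{J-1}D^{J-1-j}\varphi_{v_j}(r_j,i)=E(\ell,i)-u(\ell), \tag{4.3}$$

where $u(\ell)$ does not depend on $i$. Suppose that the paths to $\ell$ and $\ell(i)$ first choose different children at level $j$. Compared with $\ell(i)$, the leaf $\ell$ loses at least $D^{J-1-j}/2$ in the $j$th term of (4.3). It gains at most $4BnD^{J-1-j}/(D-1)<D^{J-1-j}/2$ in the later terms. Hence (4.3) is maximized only at $\ell=\ell(i)$. Choose $u(\ell)$ so large on the other trees that $\ell(i)$ is the unique maximizer of $E(\ell,i)-u(\ell)$ over all leaves, for every $i$.

Let $R$ multiply block $\ell$ by $\xi^{-u(\ell)}$, and define the weight
$$w_i=\xi^{E(\ell(i),i)-u(\ell(i))}.$$
As $\xi\to\infty$, the matrix $RA(\xi)W^{-1}$ tends to the matrix $\bar A$ whose $i$th column equals $p_{\ell(i),i}$ in block $\ell(i)$ and vanishes in all other blocks.

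Suppose that the routing resolves $S=\operatorname{supp}(x)$, and put $S_\ell=\{i\in S:\ell(i)=\ell\}$. If $S_\ell=\emptyset$, let $y_\ell=0$. Otherwise, Lemma 2.1(ii) applied to $G$ shows that the vectors $g_{\lambda_\ell(i)}$, $i\in S_\ell$, are independent. It also gives a vector $\eta$ with $|G^T\eta|\le\mathbf 1$ and $g_{\lambda_\ell(i)}^T\eta=\operatorname{sign}(x_i)$ for $i\in S_\ell$. For small $\delta>0$, the polynomial
$$P(\omega)=1-\delta\prod_{i\in S_\ell}(\omega-i)^2$$
equals $1$ on $S_\ell$ and lies in $(0,1)$ on $[n]\setminus S_\ell$. Its degree is at most $2\beta$. Let $y_\ell$ be the tensor product of $\eta$ with the coefficient vector of $P$, so that
$$p_{\ell,i}^Ty_\ell=\big(g_{\lambda_\ell(i)}^T\eta\big)P(i).$$
The blocks $y_\ell$ form a strict certificate for $x$, and $\bar A_S$ has full column rank. Thus $\mathbf 1$ recovers $x$ for $\bar A$.

By Lemma 2.4, $w$ recovers $x$ for $A(\xi)$ for all large $\xi$. The threshold for $\xi$ depends only on the tree, the maps $\chi_v$, and the signs of $x$. There are finitely many possibilities for these, so one value of $\xi$ serves them all. □

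**Lemma 4.3.** *The hash functions can be chosen so that every set of at most $k$ indices is resolved by a routing of cost at most*
$$\Lambda=1+\frac{4\beta\log_2n}{T}.$$

*Proof.* Choose all the values $h_v(i)$ independently and uniformly in $[0,1)$. They are distinct almost surely. It suffices to consider sets $S$ of size $k$.

Fix $S$. For every tree and every sequence of shifts, we construct a routing from the root downward. Let $U$ be the set of elements of $S$ that reach a node $v$ at level $j\le J-1$. The construction maintains $|U|\le k_j$, and it determines $\kappa_v$ and $f_v$ from the points $h_v(U)$ alone. We shall show that, for fixed $U$,

$$\mathbb E\,2^{k_{j+1}\kappa_v/4}\le1+2^{-\beta/2}. \tag{4.4}$$

*Case 1: $j\le J-2$.* Put $\nu=k_{j+1}/2\ge\beta/2$, so that $|U|\le2\beta\nu$. Let $\kappa_v$ be the least $\kappa\ge0$ such that each interval of the $2^\kappa B$-grid contains at most $\nu$ points of $h_v(U)$. If $\kappa_v=0$, use the prescribed map $f_v$. Otherwise, merge the intervals from left to right, closing a group as soon as it contains more than $\nu$ points, and let $f_v$ number the groups. There are at most $2\beta+1\le B$ groups. Either way, each child receives at most $2\nu=k_{j+1}$ elements.

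For $r\ge1$, the inequalities $2e\beta/B\le1/8$ and $2\beta\le2^\nu$ give
$$\Pr(\kappa_v\ge r)\le\binom{2\beta\nu}{\nu+1}(2^{r-1}B)^{-\nu}\le2\beta\left(\frac{2e\beta}{2^{r-1}B}\right)^\nu\le2^{-(r+1)\nu}.$$
Consequently,
$$\mathbb E\,2^{\nu\kappa_v/2}\le1+2^{-\nu}\sum_{r\ge1}2^{-r\nu/2}\le1+2^{-\beta/2}.$$

*Case 2: $j=J-1$.* Here $|U|\le\beta$. Let $\kappa_v$ be the least $\kappa\ge0$ such that the points of $h_v(U)$ lie in distinct intervals of the $2^\kappa Q$-grid. If $\kappa_v=0$, their labels are distinct, and we use the prescribed map. Otherwise, let $f_v$ start at $1$ and increase by one at each occupied interval after the first, so that the elements of $U$ go to distinct leaves. Either way, the condition for resolving $S$ holds at the children of $v$.

For $r\ge1$, we have $\Pr(\kappa_v\ge r)\le\binom\beta2/(2^{r-1}Q)\le\beta^22^{-r-\beta}$. Since $\beta\ge64$,
$$\mathbb E\,2^{\kappa_v/4}\le1+2\beta^22^{-\beta}\le1+2^{-\beta/2}.$$
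This proves (4.4) in both cases. Note that $\kappa_v=0$ when $U$ is empty.

A *visit* at level $j$ is a pair consisting of a node $v$ at that level and a sequence $(\sigma_0,\dots,\sigma_{j-1})$ for which $U\ne\emptyset$. There are at most $kTB^j$ visits at level $j$, and at most $kTB^J$ at all internal levels together.

We claim that distinct visits to the same node have disjoint sets $U$. Suppose that $i\in S$ reaches $v$ under two sequences of shifts. At the root, both sequences use the same map, and they send $i$ to the same child. Their first shifts are therefore equal. They then bring the same set to that child and use the same map there, so their second shifts are equal as well. Continuing along the path shows that the two sequences coincide.

The visits at level $j$ and their sets $U$ are determined by the hash functions at earlier levels. Conditionally on those functions, the claim shows that the numbers $\kappa_v$ of these visits depend on disjoint collections of independent variables. Define
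$$\Xi(S)=\sum_{j=0}^{J-1}\ \sum_{\text{visits at level }j}k_{j+1}\kappa_v.$$
Conditioning level by level, and using (4.4) and (4.1), we obtain
$$\mathbb E\,2^{\Xi(S)/4}\le\exp\big(kTB^J2^{-\beta/2}\big)\le2^{kT/(4\beta)}.$$
We sum this bound over the at most $n^k$ sets $S$. It follows that some choice of injective hash functions satisfies

$$\Xi(S)\le4k\log_2n+kT/\beta\qquad\text{for all }S. \tag{4.5}$$

Fix that choice and a set $S$, and average the cost of the constructed routing over all trees and shifts. A visit at level $j$ contributes $\kappa_v/(TB^j)$ to the average. Since $k\le\beta^{j+1}k_{j+1}\le\beta B^jk_{j+1}$, the average is at most $\beta\,\Xi(S)/(kT)$. By (4.5), this is at most $\Lambda$. □

**Proposition 4.4.** *For $2\le k\le n$ and every integer $T\ge1$, there is a matrix with $n$ columns and at most $Tk\,e^{C\sqrt{\log k}}$ rows that has a $k$-complete list of at most $T\,4^{B^2}n^{B^3/T}$ weights.*

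*Proof.* By Lemmas 4.2 and 4.3 and by (4.2), it suffices to count the routings of cost at most $\Lambda$. There are $TB^J$ choices of the tree and the shifts. A routing is then specified by listing the triples $(v,\kappa_v,f_v)$ with $\kappa_v\ge1$.

A nondecreasing map on a grid is determined by the number of intervals on which it takes each value. Hence, by (4.1) and $B=64\beta$, the number of triples with a given $\kappa\ge1$ is at most
$$(2B)^J(2^\kappa Q+1)^B\le2^{\beta+(\kappa+\beta+1)B}\le2^{\kappa(B^2-1)}.$$
An integer $p\ge1$ is an ordered sum of positive integers in $2^{p-1}$ ways. Thus there are at most $2^{pB^2-1}$ lists of triples of cost $p$, and at most $2^{B^2\Lambda}$ of cost at most $\Lambda$. Finally, $TB^J2^{B^2\Lambda}\le T\,4^{B^2}n^{B^3/T}$. □

**Theorem 4.5.** *If $2\le k\le n$ and $N\ge(\log n)^2$, then*
$$m^*(n,k,N)\le e^{C\sqrt{\log k}}\,k\left(1+\frac{\log(n/k)}{\log(2N)}\right).$$
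*In particular, $m^*(n,k,n)\le k\,e^{C\sqrt{\log k}}$ for all $n\ge k$.*

*Proof.* If $\log N\le16B^3$, use the single weight of Lemma 2.3. It needs at most $Ck\log n\le17CB^3k\log n/\log(2N)$ rows.

Otherwise, apply Proposition 4.4 with $T=\lceil4B^3\log n/\log N\rceil$. Then
$$T\le\max\{1,\log n\}\le N^{1/2},\qquad4^{B^2}\le N^{1/4},\qquad n^{B^3/T}\le N^{1/4},$$
so the list has at most $N$ weights. Moreover, $T\le1+8B^3\log n/\log(2N)$.

In both cases, the result follows from (4.2) and the inequality
$$\frac{\log n}{\log(2N)}\le\log_2k+\frac{\log(n/k)}{\log(2N)}.\qquad\square$$

*Remark 4.1.* Nonconvex $\ell_p$-minimization, $0<p\le1$, needs on the order of $k(1+p\log(n/k))$ equations to recover all $k$-sparse vectors [4, 7]. Up to the factor $k^{o(1)}$, a list of $N\ge(\log n)^2$ linear programs therefore has the power of $\ell_p$-minimization with $p$ of order $1/\log(2N)$, when each method is given its best matrix.

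*Remark 4.2.* Theorem 4.5 is an existence result about exact recovery. The entries of $A(\xi)$ and of the weights have widely different magnitudes, and no claim is made about their bit length or about stability under noise.

## 5. Consequences for reweighted ℓ₁-methods

If the weight may depend on $b$ in an arbitrary way, then one optimal weight is enough by [13, Corollary 2.5]. We show that continuous dependence is far less powerful. Throughout this section, $A$ has full row rank.

**Definition 5.1.** A *scheme with $N$ iterations* is a family of maps $b\mapsto w^j(b)\ge0$, $j\in[N]$, defined for $b\ne0$. It *succeeds at order $k$* if every nonzero $k$-sparse vector $x$ satisfies $Ax\ne0$ and is accepted by one of the weights $w^j(Ax)$. It is *regular* if there is a nonzero column $a_i$ at which all the maps are continuous and have positive entries.

A weight may depend on $A$, on all earlier primal and dual iterates, and on any further computation.

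**Theorem 5.2.** *Let $3\le k\le n$. If a regular scheme with $N$ iterations succeeds at order $k$, then*
$$m\ge ck\left(1+\frac{\log(n/k)}{\log(2N)}\right),\qquad\text{and hence}\qquad N\ge\tfrac12(n/k)^{ck/m}.$$

*Proof.* Suppose that the column in Definition 5.1 is $a_1$. Let $x$ be $(k-1)$-sparse with $x_1=0$, and put $b_\delta=A(e_1+\delta x)$. There is an index $j$ such that $w^j(b_\delta)$ accepts $e_1+\delta x$ along a sequence $\delta\downarrow0$. These weights are eventually positive, and by Lemma 2.1(i) they then accept $x$ as well. The set of weights accepting $x$ is closed, so $w^j(a_1)$ accepts $x$.

Thus the weights $w^j(a_1)$, with their first entries deleted, form a weakly $(k-1)$-complete list for $(a_2,\dots,a_n)$. Theorem 3.4 applies, and $(n-1)/(k-1)\ge n/k$. □

Algorithm 3.1 of [13] obtains each weight from a convex problem

$$\begin{aligned}\max\quad&\alpha\Phi(s)+b^Ty\\ \text{s.t.}\quad&A^Ty-u+v=0,\quad s=w-u-v,\quad b^Ty\le1,\quad w\in\Omega,\quad(s,u,v)\ge0.\end{aligned} \tag{5.1}$$

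Here $\alpha>0$, the merit function $\Phi$ is continuous and concave on $\mathbb R^n_+$, and $\Omega\subseteq\mathbb R^n_+$ is nonempty, compact, and convex. All three may change between iterations. The next lemma gives a sufficient condition for the resulting scheme to be regular.

**Lemma 5.3.** *Fix $\alpha$ and $\Phi$, and let $\Omega=\Omega(b)$ be continuous at $b^0$ in the Hausdorff metric. Suppose that all solutions of (5.1) at $b^0$ have the same weight $\bar w$, and that $\bar w>0$. Then the weights of any solutions at $b$ tend to $\bar w$ as $b\to b^0$.*

*Proof.* The constraints give $0\le s,u,v\le w$ and $y=(AA^T)^{-1}A(u-v)$. Hence the solutions stay bounded as $b\to b^0$, and their limit points are feasible at $b^0$.

Let $(\bar w,\bar y,\bar s,\bar u,\bar v)$ be optimal at $b^0$, and choose $\tilde w(b)\in\Omega(b)$ tending to $\bar w$. For $0<\theta<1$, the point
$$\big(\tilde w(b),\ \theta\bar y,\ \tilde w(b)-\theta(\bar u+\bar v),\ \theta\bar u,\ \theta\bar v\big)$$
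is feasible when $b$ is close to $b^0$, because $\bar w-\theta(\bar u+\bar v)\ge(1-\theta)\bar w>0$ and $\theta(b^0)^T\bar y<1$. Letting first $b\to b^0$ and then $\theta\to1$ shows that every limit point of solutions is optimal at $b^0$. Its weight is therefore $\bar w$. □

With singletons as the sets $\Omega$, the algorithm runs through any prescribed list of positive weights, and this is a regular scheme. Therefore, for $k\ge3$ and $N\ge(\log n)^2$, the least number of equations with which a regular instance of the algorithm succeeds in $N$ iterations satisfies both bounds in (1.3).

The rule used in the experiments of [13] does not attain this trade-off. It starts from $w^0=\mathbf 1$. Given a solution $x^j$ and the optimal value $\gamma^j$ of (1.2) for $w^j$, it computes $w^{j+1}$ from (5.1) with a prescribed $\alpha_j>0$ and

$$\Omega^j=\{w\ge0:\ |x^j|^Tw\le\vartheta,\ w\le\Gamma^j\mathbf 1\},\qquad\Gamma^j=\vartheta\max\{1,\|w^j\|_\infty/\gamma^j\}+1, \tag{5.2}$$

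where $\vartheta\ge1$ is fixed. The three merit functions used there are strictly increasing in every variable.

**Corollary 5.4.** *Let $3\le k\le n$, let any two columns of $A$ be independent, and let $\Phi$ be strictly increasing in every variable. If the rule (5.2), run for a number of iterations that does not depend on $b$, succeeds at order $k$, then $m\ge ck\log(n/k)$. The constant does not depend on the number of iterations.*

*Proof.* Let $a_1$ be a column of largest Euclidean norm. The vector $y=a_1/\|a_1\|_2^2$ satisfies $a_1^Ty=1$ and $|a_i^Ty|<1$ for $i\ne1$. Hence $e_1$ is recovered by every weight of the form

$$(\omega,\Gamma,\dots,\Gamma)^T,\qquad0<\omega\le\Gamma. \tag{5.3}$$

We show by induction that $w^j(b)$ is continuous at $a_1$ and that $w^j(a_1)$ has this form. This is clear for $j=0$.

Assume it for $j$, and let $b\to a_1$. Comparison with the feasible point $e_1+A^T(AA^T)^{-1}(b-a_1)$ shows that $x^j(b)$ stays bounded and that its limit points solve (1.2) at $a_1$. Thus $x^j(b)\to e_1$ and $\gamma^j(b)\to\omega$. Consequently, $\Omega^j(b)$ tends to $\Omega^j(a_1)$, which is the box with lower corner $0$ and upper corner $(\vartheta,\Gamma^j,\dots,\Gamma^j)^T$. Every solution of (5.1) at $a_1$ has the upper corner as its weight, since otherwise some $w_i$ and $s_i$ could be increased together. Lemma 5.3 completes the induction.

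After their first entries are deleted, all weights (5.3) are multiples of $\mathbf 1$. The list in the proof of Theorem 5.2 can therefore be replaced by a single weight, and Theorem 3.4 applies with $N=1$. □

*Remark 5.1.* The results of this section concern guarantees for all $k$-sparse vectors, and the vectors used in the proofs have one dominant entry. They do not conflict with the good performance on random signals reported in [13]. Nor do they cover irregular schemes, such as rules that select the largest entries of an iterate discontinuously.

## 6. Conclusions

For $k\ge2$ and every matrix, $N$ fixed weights can reduce the logarithmic factor in the number of equations by at most a constant times $\log(2N)$. For $k\ge3$, the same holds for $N$ iterations of any regular reweighted method. When $N\ge(\log n)^2$, suitable matrices achieve this reduction up to a factor $e^{C\sqrt{\log k}}$. For these matrices, a list of $n$ weights can supply the optimal weight of Zhao and Kočvara for every $k$-sparse vector with only $k^{1+o(1)}$ equations. We do not know whether the factor $e^{C\sqrt{\log k}}$ can be removed. For $N<(\log n)^2$, Theorem 3.4 and Lemma 2.3 leave a gap of order at most $\log\log n$.

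## References

[1] A. Barvinok, S. J. Lee, and I. Novik, *Explicit constructions of centrally symmetric k-neighborly polytopes and large strictly antipodal sets*, Discrete Comput. Geom., 49 (2013), pp. 429–443.

[2] E. J. Candès and T. Tao, *Near-optimal signal recovery from random projections: Universal encoding strategies?*, IEEE Trans. Inform. Theory, 52 (2006), pp. 5406–5425.

[3] E. J. Candès, M. B. Wakin, and S. P. Boyd, *Enhancing sparsity by reweighted ℓ₁ minimization*, J. Fourier Anal. Appl., 14 (2008), pp. 877–905.

[4] R. Chartrand and V. Staneva, *Restricted isometry properties and nonconvex compressive sensing*, Inverse Problems, 24 (2008), 035020.

[5] M. Develin, F. Santos, and B. Sturmfels, *On the rank of a tropical matrix*, in Combinatorial and Computational Geometry, MSRI Publ. 52, Cambridge University Press, 2005, pp. 213–242.

[6] D. L. Donoho, *Compressed sensing*, IEEE Trans. Inform. Theory, 52 (2006), pp. 1289–1306.

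[7] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, *The Gelfand widths of ℓₚ-balls for 0 < p ≤ 1*, J. Complexity, 26 (2010), pp. 629–640. Numbering follows arXiv:1002.0672.

[8] M. P. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, *Recovering compressively sampled signals using partial support information*, IEEE Trans. Inform. Theory, 58 (2012), pp. 1122–1134.

[9] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, *Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm*, arXiv:1111.1396.

[10] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fund. Math., 14 (1929), pp. 132–137.

[11] N. Linial and I. Novik, *How neighborly can a centrally symmetric polytope be?*, Discrete Comput. Geom., 36 (2006), pp. 273–281.

[12] M. Naor, L. J. Schulman, and A. Srinivasan, *Splitters and near-optimal derandomization*, in Proc. 36th IEEE Symposium on Foundations of Computer Science, 1995, pp. 182–191.

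[13] Y.-B. Zhao and M. Kočvara, *A new computational method for the sparsest solutions to systems of linear equations*, SIAM J. Optim., 25 (2015), pp. 1110–1134.

[14] Y.-B. Zhao and Z.-Q. Luo, *Constructing new weighted ℓ₁-algorithms for the sparsest points of polyhedral sets*, Math. Oper. Res., 42 (2017), pp. 57–76.
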